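# The Sample Complexity of Latent MDPs Has Exponent $M+O(1)$

Claude

*Autonomous unpublished manuscript*

## Abstract

In a latent Markov decision process (LMDP), each episode is generated by one of $M$ unknown MDPs, which is drawn at random and never revealed. With $S$ states, $A$ actions and horizon $H$, learning an $\varepsilon$-optimal policy is known to require about $(SA)^M/\varepsilon^2$ episodes for fixed $M$. The best upper bound raises a polynomial in $S$, $A$ and $H$ to the power $2M-1$. *What is the right exponent?* We show that it is $M$, up to an additive constant. Our algorithm, Segmented Posterior Design (SPD), estimates the trajectory law of every history-dependent policy from $(MH)^{O(M)}(SA)^M\log|\Theta|/\varepsilon^2$ episodes, for any finite class $\Theta$ of LMDPs. It needs no separation or reachability assumption. For the class of all LMDPs, the dependence on $S$, $A$ and $\varepsilon$ is $\widetilde O(S^{M+2}A^{M+1}/\varepsilon^2)$. We also prove that the product $(SA)^M\log|\Theta|/\varepsilon^2$ is necessary for estimation, up to a logarithmic factor, for classes with $\log|\Theta|$ as large as $\sqrt S$.

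## 1 Introduction

An agent in reinforcement learning often faces a population of environments. A recommender meets users of several types, and a treatment policy meets patients with several undiagnosed conditions. Latent MDPs model this situation (Brunskill & Li, 2013; Hallak et al., 2015; Kwon et al., 2021). At the start of each episode, nature draws one of $M$ MDPs, called components. The learner interacts with that component for $H$ steps without being told its index. Early observations carry information about the index, so optimal policies depend on the history.

Kwon et al. (2021) proved that learning an LMDP takes on the order of $(SA)^M/\varepsilon^2$ episodes for fixed $M$. Kwon et al. (2024) gave the first general upper bound that is not exponential in the horizon, namely $(MSAH\log(1/\varepsilon))^{O(M)}/\varepsilon^2$. Their experiments use up to $2M-1$ checkpoints per episode, and each checkpoint costs a polynomial in $S$, $A$ and $H$. The two bounds therefore differ by a factor $(SA)^{\Omega(M)}$, and that work leaves the gap open.

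> *Does each hidden component cost one factor of $SA$, or more?*

We prove that it costs one factor. The minimax sample complexity lies between $(SA)^M/\varepsilon^2$ and $S^{M+2}A^{M+1}/\varepsilon^2$, up to logarithms and factors depending only on $M$ and $H$. The remaining ratio $S^2A$ comes from the number of parameters of a transition kernel and does not grow with $M$.

### 1.1 Challenges

The first difficulty is that comparing two LMDPs means studying a signed mixture of $2M$ components. Eliminating these one at a time takes $2M-1$ steps. Indeed, two mixtures of $M$ coins can agree on their first $2M-2$ moments. A bound with exponent $M$ must therefore separate the observations needed to tell two models apart from the choices that the learner has to guess.

The second difficulty is to pay only $SA$ for each guess. A guess involves reaching a state, playing an action and observing an outcome. Paying separately for the outcome would raise the exponent of $S$ to $2M$.

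The third difficulty is that an informative experiment depends on the components, which need not be identifiable. An experiment tailored to one candidate model may refute that candidate and no other.

### 1.2 Contributions

1. *$M$ guesses suffice.* We expand every trajectory into products of *defects*, which are signed combinations of paths that vanish on all components of a reference model at once. A positivity argument ends the expansion after $M$ defects (Lemma 3.1).

2. *An algorithm with exponent $M$.* For every distribution over models, we construct one experiment that controls the error under all policies, with a loss of $(MH)^{O(M)}(SA)^M$ in squared distance (Theorem 5.1). This yields our sample complexity bounds (Theorem 5.2).

3. *A matching lower bound for model classes.* For model estimation, the factors $(SA)^M$ and $\log|\Theta|$ must both be paid, and they multiply (Theorem 5.3).

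### 1.3 Related Works

***Upper Bound Analysis.*** Better bounds are available when the component is revealed after each episode (Kwon et al., 2021; Zhou et al., 2023) or when the components are well separated (Chen et al., 2024). If only the rewards depend on the component, Kwon et al. (2023) obtain the power $\min\{2M-1,H\}$ of $SA$. Our exponents are smaller even in that case, once $M\ge4$ and $H\ge 2M-1$. The closest work is Kwon et al. (2024). We take from it the idea of cutting an episode into segments, restarting the policy in each segment and inserting random actions at the cuts.

We also use several general techniques. Splitting a trajectory probability into a policy weight and an environment weight is the sequence form of game theory (Kuhn, 1953; von Stengel, 1996). Importance weights that divide only by the policy weight, as in our Lemma A.1, are used by Kozuno et al. (2021) for games and by Wang et al. (2026) for MDPs whose kernel changes between episodes. Our design lemma adapts the determinant maximization arguments of Kiefer & Wolfowitz (1960) and Lewis (1978). The analysis of the tempered posterior is standard (Zhang, 2006). Combining online estimation with an inequality between error and information follows Foster et al. (2021), Agarwal & Zhang (2022) and Chen et al. (2022).

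***Lower Bound Analysis.*** The idea of hiding a lock of depth $M$ among $M$ components is due to Kwon et al. (2021), as is the resulting lower bound for policy learning. We include a short proof of that bound to fix its constants. Our bound for estimation places a derandomized version of the uniformity testing instance of Paninski (2008) behind such a lock.

## 2 Preliminaries

There are $S$ states and $A$ actions. Rewards lie in a finite set $\mathcal R\subset[0,1]$ that contains $0$ and $1$. A *model* $\theta$ consists of a probability vector $w^\theta$ on $[M]$ and kernels $P^\theta_{m,h}(r,s'\mid s,a)$ for $m\in[M]$ and $h\in[H]$. Let $\mathcal M$ be the set of all models. Every episode starts in a fixed state $s_1$. An initial distribution that depends on the component can be simulated by one extra step.

A *node* is a pair $(i,s)$ of a step $i\in[H+1]$ and a state. A *path* from step $i$ to step $j\ge i$ is any sequence $x=(s_i,a_i,r_i,s_{i+1},\dots,s_j)$, whether or not it has positive probability. It is *trivial* if $i=j$. We write $x_{k:l}$ for its subpath from step $k$ to step $l$. A *trajectory* is a path from $(1,s_1)$ to step $H+1$. Define

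$$v^\theta_m(x)=\prod_{h=i}^{j-1}P^\theta_{m,h}(r_h,s_{h+1}\mid s_h,a_h),\qquad F_\theta(x)=\sum_{m=1}^M w^\theta_m\,v^\theta_m(x),$$

and let $v^\theta(x)=(v_m^\theta(x))_{m\in[M]}$.

A policy started at a node maps the path observed so far to a distribution over actions. Its *weight* on $x$ is $\pi(x)=\prod_{h=i}^{j-1}\pi(a_h\mid x_{i:h})$. The weight functions of policies are exactly the convex combinations of those of deterministic policies (Kuhn, 1953). Summing over the paths from a given node to a given step, we have

$$\sum_x\pi(x)\,v^\theta_m(x)=1. \tag{1}$$

A trajectory $x$ has probability $\pi(x)F_\theta(x)$. We compare models by the pseudometric

$$d(\theta,\theta')=\max_\pi\ \frac12\sum_{\text{trajectories }x}\pi(x)\,|F_\theta(x)-F_{\theta'}(x)|.$$

The learner plays $N$ episodes in an unknown model $\theta^*$. We consider two goals.

- *Policy learning:* output a policy whose expected total reward is within $\varepsilon$ of that of the best history-dependent policy.
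- *Model estimation:* output $\hat\theta$ with $d(\hat\theta,\theta^*)\le\varepsilon$.

An optimal policy for $\hat\theta$ is $2H\,d(\hat\theta,\theta^*)$-optimal for $\theta^*$. Hence estimation to accuracy $\varepsilon/(2H)$ solves policy learning.

The squared Hellinger distance between distributions $p$ and $q$ is $\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. Logarithms are natural unless a base is shown.

## 3 Warm-Up: Why $M$ Guesses Suffice

***Surrogates and Defects.*** We work with formal linear combinations of paths and extend $v^\theta_m$ and $F_\theta$ to them by linearity. If all paths in $g$ end at the node where all paths in $g'$ begin, then the concatenation $gg'$ is defined bilinearly, and $v_m^\theta(gg')=v^\theta_m(g)v_m^\theta(g')$.

Fix a reference model $\psi$. Suppose that every path $x$ has a *surrogate* $\Lambda(x)$. This is a combination of paths with the same first and last nodes as $x$, which are easy to sample and satisfy

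$$v^\psi(\Lambda(x))=v^\psi(x).$$

Trivial paths are their own surrogates. Write a nontrivial path as $x'e$, where $e$ is its last transition. Its *defect* is

$$\partial(x'e)=\Lambda(x')\,e-\Lambda(x'e).$$

Measuring the first term requires one guess, namely the state and action of $e$. By construction,

$$v^\psi_m(\partial(x'e))=0\qquad\text{for every }m. \tag{2}$$

A single defect thus removes all $M$ components of the reference. For a path $x$ from step $i$ to step $H+1$, telescoping the terms $\Lambda(x_{i:t})\,x_{t:H+1}$ gives

$$x=\Lambda(x)+\sum_{t=i+1}^{H+1}\partial(x_{i:t})\,x_{t:H+1}. \tag{3}$$

***Positivity.*** We can apply (3) again to each suffix $x_{t:H+1}$, which produces products of more and more defects. The next lemma lets us stop after $M$ of them.

**Lemma 3.1 (Positivity).** *Let $w,\gamma_1,\dots,\gamma_M\in\mathbb R^M$ be nonnegative, and let $\partial_1,\dots,\partial_M\in\mathbb R^M$ satisfy $|\partial_i|\le\gamma_i$ coordinatewise. Then*

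$$\sum_m w_m\prod_{i=1}^M|\partial_i(m)|\ \le\ M\sum_{\substack{I\subseteq[M]\\1\le|I|\le2}}\Big|\sum_m w_m\prod_{i\in I}\partial_i(m)\prod_{i\notin I}\gamma_i(m)\Big|.$$

The left side takes absolute values inside each hidden component, so it bounds the effect of any continuation of the episode. The right side involves only averages over the components, which can be observed. Each average contains a defect and therefore vanishes under the reference. The inequality holds because $M+1$ nonzero vectors in $\mathbb R^M$ cannot be nearly orthogonal.

**Remark 1.** This argument tests one known reference $\psi$ against all alternatives. Learning needs more, since no single sampling policy is good for all references on all paths. We will choose one that is good for each path under most references. That is enough, because the reference in the analysis may change from one trajectory to another.

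## 4 Segmented Posterior Design Algorithm

Let $\nu$ be a finitely supported distribution on $\mathcal M$. For a model $\psi$, put $q_\psi(x)=\frac1M\sum_m v_m^\psi(x)$. The following lemma supplies the sampling policies and the surrogates.

**Lemma 4.1 (Design).** *Fix a node $u=(i,s)$ and a step $j\ge i$, and let $x,y$ range over the paths from $u$ to step $j$. There are a policy $\rho=\rho_{u,j}$ started at $u$ and, for each $\psi$ in the support of $\nu$, functions $k_\psi(x,y)\in\mathbb R$ and $n_\psi(x)\ge0$ with the following properties.*

*(a) $k_\psi(x,y)=0$ unless $x$ and $y$ end in the same state, and $\sum_y\rho(y)k_\psi(x,y)\,v^\psi(y)=v^\psi(x)$.*

*(b) $|k_\psi(x,y)|\le MS\,n_\psi(x)$ and $\sum_y\rho(y)q_\psi(y)k_\psi(x,y)^2\le MS\,n_\psi(x)^2$.*

*(c) The average $n(x)=\mathbb E_{\psi\sim\nu}\,n_\psi(x)$ satisfies $\sum_x\pi(x)n(x)\le2$ for every policy $\pi$ started at $u$.*

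A *schedule* $\sigma$ consists of times $1=t_0<t_1<\dots<t_j\le H+1$ with $1\le j\le M$, together with a mark, *plain* or *probing*, on each of the $j$ segments. It defines a policy $\rho_\sigma$. Suppose that segment $i$ begins at node $u$.

- If the segment is plain, run $\rho_{u,t_i}$.
- If it is probing, run $\rho_{u,t_i-1}$ and then play one uniformly random action.

Each segment uses fresh randomness. From step $t_j$ on, the policy plays a fixed action.

A schedule is a nonempty set of at most $M$ pairs of a time and a mark, so there are at most $(2H)^M$ schedules. Let $\mathsf h_\sigma(\theta,\theta')$ be the Hellinger distance between the trajectory laws of $\rho_\sigma$ in $\theta$ and in $\theta'$. Let $\mathsf h_\nu(\theta,\theta')^2$ be the average of $\mathsf h_\sigma(\theta,\theta')^2$ over all schedules. Then $\mathsf h_\nu$ is a pseudometric.

> **Algorithm 1: Segmented Posterior Design (SPD)**
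>
> **Input:** a finite set $\Theta\subset\mathcal M$ and a number $N$ of episodes.
>
> 1. Let $\nu_1$ be uniform on $\Theta$.
> 2. For $t=1,\dots,N$:
>    - Compute the policies $\rho_{u,j}$ of Lemma 4.1 for $\nu_t$.
>    - Draw a schedule $\sigma$ uniformly, run $\rho_\sigma$, and observe the trajectory $x_t$.
>    - Set $\nu_{t+1}(\theta)\propto\nu_t(\theta)\sqrt{F_\theta(x_t)}$.
> 3. With $\bar\nu=\frac1N\sum_{t=1}^N\nu_t$, output $\hat\theta\in\arg\min_{\theta\in\Theta}\mathbb E_{\theta'\sim\bar\nu}\,d(\theta,\theta')$.

**Remark 2.** The surrogates and defects appear only in the analysis. Our guarantees concern the number of episodes, and the algorithm is not computationally efficient.

## 5 Theoretical Results: The Optimal Exponent

We first state the structural inequality, then the sample complexity of SPD, and then the lower bounds. Put

$$\Gamma=(3M)^6\,\big(64M^2H^6SA\big)^M.$$

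**Theorem 5.1.** *For every finitely supported distribution $\nu$ on $\mathcal M$ and every $\theta^*\in\mathcal M$,*

$$\mathbb E_{\theta\sim\nu}\,d(\theta,\theta^*)^2\ \le\ \Gamma\ \mathbb E_{\theta\sim\nu}\,\mathsf h_\nu(\theta,\theta^*)^2.$$

**Theorem 5.2 (Upper Bound).** *Let $\varepsilon,\delta\in(0,1)$.*

*(i) If $\theta^*\in\Theta$ and $N\ge18\,\Gamma\log(2|\Theta|/\delta)/\varepsilon^2$, then SPD achieves $d(\hat\theta,\theta^*)\le\varepsilon$ with probability at least $1-\delta$.*

*(ii) With a suitable grid as $\Theta$, the same guarantee holds for every $\theta^*\in\mathcal M$ with*

$$N=\widetilde O\left(\frac{\Gamma\,\big(MH|\mathcal R|S^2A+\log(1/\delta)\big)}{\varepsilon^2}\right).$$

**Theorem 5.3 (Lower Bound).** *Let $M,A\ge2$, $S\ge4M$, $H\ge M\log_2S$ and $0<\varepsilon\le1/(16M)$. Put*

$$N_0=\frac{1}{2^{14}M^2\varepsilon^2}\Big(\frac{SA}{8M}\Big)^M.$$

*(i) For every integer $1\le k\le\sqrt{S/8}$, there is a class of at most $(SA)^MS^{2k}$ models on which model estimation with success probability $2/3$ requires more than $kN_0$ episodes.*

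*(ii) (Kwon et al., 2021, up to constants.) There is a class of at most $(SA)^M$ models on which policy learning with success probability $2/3$ requires more than $N_0$ episodes.*

*The kernels in both classes do not depend on $h$.*

**Corollary 5.4.** *Fix $M$ and $\mathcal R$. Assume the conditions of Theorem 5.3 and $H\le\operatorname{polylog}(SA)$, and require success probability $2/3$.*

*(i) Over all of $\mathcal M$, both goals can be met with $\widetilde O(S^{M+2}A^{M+1}/\varepsilon^2)$ episodes. Policy learning needs $\Omega(S^MA^M/\varepsilon^2)$ episodes, and model estimation needs $\Omega(S^{M+1/2}A^M/\varepsilon^2)$.*

*(ii) If $3M\log(SA)\le B\le\sqrt S$, then the worst-case sample complexity of model estimation over classes with $\log|\Theta|\le B$ is*

$$\widetilde\Theta\big((SA)^M B/\varepsilon^2\big).$$

*Proof.* The upper bounds are Theorem 5.2. For the lower bounds, use Theorem 5.3 with $k=\lfloor\sqrt{S/8}\rfloor$ in (i) and $k=\lfloor B/(3\log S)\rfloor$ in (ii). In the second case, $1\le k\le\sqrt{S/8}$ and $M\log(SA)+2k\log S\le B$. ∎

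**Remark 3.** For the full class $\mathcal M$, we determine the exponents of $S$ and $A$ up to additive constants, not exactly. The factor $(MH)^{O(M)}$ is not optimized and has no matching lower bound.

## 6 Proof Sketch of the Lower Bound

The hard model is a chain of $M$ gates. At each gate the learner selects one of about $SA/M$ keys, and one key is correct. At each of the first $M-1$ gates, exactly one of the remaining components is sent to a sink. Which component leaves depends on whether the key is correct. The number that leaves does not, so the exit time reveals nothing. Component 1 reaches the last gate only if all earlier keys are correct, and it is the only component whose behavior differs there.

The interaction is therefore a bandit problem with about $(SA/M)^M$ arms, one of which is special. We let the special arm emit a state from a slightly perturbed uniform distribution, with $2k$-wise independent perturbation signs. This adds only $O(k\log S)$ to $\log|\Theta|$, yet $\Omega(k/(M\varepsilon)^2)$ pulls are needed to notice the perturbation. The learner must spend that many pulls on a constant fraction of the arms. Appendix B gives the details.

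## 7 Conclusion

Each hidden component of an LMDP costs one factor of $SA$. Two facts explain this: one defect cancels every component of a reference model, and positivity makes any $M$ consecutive defects observable. For model classes in the range of Corollary 5.4(ii), the resulting estimation rate is optimal up to logarithms. The exact additive constants in the exponents for the full class, and the optimal dependence on $H$, remain open.

## Appendix A: Upper Bound Analysis

### A.1 Notation and Preliminaries

Fix $\nu$, and fix the objects of Lemma 4.1 for all nodes and steps. For a reference $\psi$ in the support of $\nu$ and a path $x$ from node $u$ to step $j$, define

$$\Lambda(x)=\sum_y\rho_{u,j}(y)\,k_\psi(x,y)\,y,\qquad|\Lambda|(x)=\sum_y\rho_{u,j}(y)\,|k_\psi(x,y)|\,y.$$

We suppress the dependence on $\psi$. By Lemma 4.1(a), $\Lambda$ is a surrogate, so (2) and (3) hold. The *envelope* of a defect is

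$$\gamma(x'e)=|\Lambda|(x')\,e+|\Lambda|(x'e).$$

Every $v_m^\theta$ is nonnegative on paths. Hence, for every model $\theta$,

$$|v_m^\theta(\partial(x))|\le v^\theta_m(\gamma(x)). \tag{4}$$

Put $K=2H^2$ and $D=4K^2M^2SA$. Call a path $x$ *$\psi$-typical* if $n_\psi(x')\le K\,n(x')$ for each of its subpaths $x'$. Trivial paths have $n_\psi=n=1$ (see the proof of Lemma 4.1), and a trajectory has $\binom{H+1}{2}\le H^2$ nontrivial subpaths. Markov's inequality and a union bound give, for every trajectory $x$,

$$\Pr_{\psi\sim\nu}[x\text{ is }\psi\text{-typical}]\ge\tfrac12. \tag{5}$$

Let $\sigma$ be a schedule with times $t_0,\dots,t_j$. A *$\sigma$-monomial* is a map on the paths from $(1,s_1)$ to step $t_j$ of the form

$$g(x)=g_1(x_{t_0:t_1})\cdots g_j(x_{t_{j-1}:t_j}).$$

Here $g_i=\Lambda_i$ for a plain segment and $g_i(x'e)=\Lambda_i(x')\,e$ for a probing segment. Each $\Lambda_i$ is either $\Lambda$ or $|\Lambda|$.

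**Lemma A.1 (Change of Policy).** *For every model $\theta$, policy $\pi$ and $\sigma$-monomial $g$,*

$$\sum_{x\ \psi\text{-typical}}\pi(x)\,\big|(F_\theta-F_\psi)(g(x))\big|\ \le\ b_\sigma:=D^M\,\mathsf h_\sigma(\theta,\psi)^2+2D^{M/2}\,\mathsf h_\sigma(\theta,\psi).$$

### A.2 Proof of Theorem 5.1

Fix $\psi$ in the support of $\nu$, a model $\theta\in\mathcal M$ and a policy $\pi$. Write $\Delta=F_\theta-F_\psi$. We first prove

$$E:=\sum_{\psi\text{-typical trajectories }x}\pi(x)\,|\Delta(x)|\ \le\ \tfrac13\sqrt\Gamma\ \mathsf h_\nu(\theta,\psi). \tag{6}$$

**Expansion.** Apply (3) to a trajectory $x$, then to each resulting suffix, and so on, for $M$ rounds in total. With $t_0=1$ and $\partial_i=\partial(x_{t_{i-1}:t_i})$, we obtain

$$x=\sum_{j=0}^{M-1}\ \sum_{t_0<\dots<t_j\le H+1}\partial_1\cdots\partial_j\,\Lambda(x_{t_j:H+1})\ +\sum_{t_0<\dots<t_M\le H+1}\partial_1\cdots\partial_M\,x_{t_M:H+1}.$$

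We apply $\Delta$, use the triangle inequality, and bound the two groups of terms.

**Terms with fewer than $M$ defects.** Expand each defect into its probing part and its plain part. A term with $j$ defects becomes a signed sum of $2^j$ monomials, one for each marking of its $j$ segments. The last factor adds one plain segment if $t_j\le H$, and it is a trivial path otherwise. Each monomial thus has between $1$ and $M$ segments.

A given schedule arises at most twice, because its last segment comes either from the last factor or from a defect. By Lemma A.1, this group contributes at most $2\sum_\sigma b_\sigma$ to $E$.

**Terms with $M$ defects.** Fix $t_1,\dots,t_M$, and write $\gamma_i=\gamma(x_{t_{i-1}:t_i})$. By (2), $F_\psi$ vanishes on the term. Therefore

$$|\Delta(\partial_1\cdots\partial_M\,x_{t_M:H+1})|\le\sum_mw^\theta_m\prod_{i=1}^M|v^\theta_m(\partial_i)|\cdot v_m^\theta(x_{t_M:H+1}).$$

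Prefixes of typical paths are typical. Summing over all suffixes with (1), we bound the contribution of these times by

$$\sum_{x_{1:t_M}\ \psi\text{-typical}}\pi(x_{1:t_M})\sum_mw_m^\theta\prod_{i=1}^M|v_m^\theta(\partial_i)|.$$

For $I\subseteq[M]$, let $G_I$ be the concatenation whose $i$-th factor is $\partial_i$ if $i\in I$ and $\gamma_i$ otherwise. By (4) and Lemma 3.1, the inner sum is at most $M\sum_{1\le|I|\le2}|F_\theta(G_I)|$. Since $I$ is nonempty, (2) gives $F_\psi(G_I)=0$, so $F_\theta(G_I)=\Delta(G_I)$.

Each $G_I$ is a signed sum of $2^M$ monomials, one for each marking. There are $\binom{M+1}{2}\le M^2$ sets $I$. By Lemma A.1, the whole group contributes at most $M^3\sum_\sigma b_\sigma$.

**Combining the terms.** Let $X=D^{M/2}\,\mathsf h_\nu(\theta,\psi)$. The bound on the number of schedules and Jensen's inequality give

$$E\le3M^3\sum_\sigma b_\sigma\le3M^3(2H)^M(X^2+2X).$$

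If $X\le1$, it follows that $E\le9M^3(2H)^MX$. If $X>1$, the same bound holds because $E\le2$. Since $9M^3(2H)^MD^{M/2}=\sqrt\Gamma/3$, this proves (6).

**Averaging over the reference.** By (5), every trajectory $x$ satisfies

$$\tfrac12|F_\theta(x)-F_{\theta^*}(x)|\le\mathbb E_{\psi\sim\nu}\Big[\mathbf 1\{x\text{ is }\psi\text{-typical}\}\big(|F_\theta(x)-F_\psi(x)|+|F_{\theta^*}(x)-F_\psi(x)|\big)\Big].$$

Multiply by $\pi(x)$, sum over $x$, and apply (6) to both $\theta$ and $\theta^*$. Maximizing over $\pi$ gives

$$d(\theta,\theta^*)\le\tfrac{\sqrt\Gamma}{3}\,\mathbb E_\psi\big[\mathsf h_\nu(\theta,\psi)+\mathsf h_\nu(\theta^*,\psi)\big]\le\tfrac{\sqrt\Gamma}{3}\big(\mathsf h_\nu(\theta,\theta^*)+2\,\mathbb E_\psi\mathsf h_\nu(\psi,\theta^*)\big).$$

Taking the $L^2(\nu)$ norm in $\theta$ completes the proof. ∎

### A.3 Proof of Theorem 5.2

We prove (i) under a weaker hypothesis: some $\theta^\circ\in\Theta$ satisfies

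$$F_{\theta^\circ}(x)\ge\big(1-\tfrac1{2N}\big)F_{\theta^*}(x)\qquad\text{for every trajectory }x. \tag{7}$$

Let $e_t=\mathbb E_{\theta\sim\nu_t}\mathsf h_{\nu_t}(\theta,\theta^*)^2$ and

$$Z_t=\frac1{|\Theta|}\sum_{\theta\in\Theta}\prod_{l\le t}\sqrt{\frac{F_\theta(x_l)}{F_{\theta^*}(x_l)}}.$$

By (7), $Z_t\ge1/(2|\Theta|)$ almost surely for all $t\le N$. In particular, the posteriors are well defined. Given the first $t-1$ episodes, the mean of $Z_t/Z_{t-1}$ is

$$\mathbb E_{\theta\sim\nu_t}\,\mathbb E_\sigma\sum_x\rho_\sigma(x)\sqrt{F_\theta(x)F_{\theta^*}(x)}=1-e_t/2\le\exp(-e_t/2).$$

So $Z_t\exp(\frac12\sum_{l\le t}e_l)$ is a nonnegative supermartingale that starts at $1$. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_{t=1}^Ne_t\le2\log(2|\Theta|/\delta).$$

On this event, Theorem 5.1 gives

$$\mathbb E_{\theta\sim\bar\nu}\,d(\theta,\theta^*)\le\sqrt{2\Gamma\log(2|\Theta|/\delta)/N}\le\varepsilon/3.$$

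Two independent draws from $\bar\nu$ are then at mean distance at most $2\varepsilon/3$. Hence $\mathbb E_{\theta\sim\bar\nu}\,d(\hat\theta,\theta)\le2\varepsilon/3$, and the triangle inequality gives $d(\hat\theta,\theta^*)\le\varepsilon$.

For (ii), let $n_0=\max\{M,|\mathcal R|S\}$ and $L=2(H+1)Nn_0$. Let $\Theta$ consist of the models whose probabilities are all multiples of $1/L$. Then

$$\log|\Theta|\le M(1+H|\mathcal R|S^2A)\log(L+1).$$

If $p$ is a probability vector with at most $n_0$ entries, the integers $\lceil(L-n_0)p_i\rceil$ sum to at most $L$. So some probability vector on the grid dominates $(1-n_0/L)p$. Round $w^{\theta^*}$ and all kernels of $\theta^*$ in this way. The result satisfies (7), because $(1-n_0/L)^{H+1}\ge1-1/(2N)$. Since $\log|\Theta|$ depends only logarithmically on $N$, the condition in (i) holds for an $N$ of the stated order. ∎

## Appendix B: Lower Bound Analysis

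### B.1 Hard LMDP Design

Let $b$ be the largest power of two not exceeding $S/(4M)$. Let $n$ be the largest power of two not exceeding $S/4$. Then $b>S/(8M)$, $n>S/8$ and $n\ge2$.

The states consist of $M$ complete binary trees with $b$ leaves each, an absorbing sink, and $2n$ absorbing terminal states. This uses at most $S$ states. The trees are the gates, and the episode starts at the root of gate 1. Inside a tree, action 1 moves left and every other action moves right, in all components. A *key* is a pair of a leaf and an action played at that leaf. Passing all gates takes $M(\log_2b+1)\le H$ steps.

Let $\mathcal Z=([b]\times[A])^M$. Fix a distribution $p_0$ on outcomes $(r,s')$, where $s'$ is absorbing. For $z\in\mathcal Z$ and another such distribution $p$, the model $\theta_{z,p}$ has uniform weights and the following transitions.

- At gate $j<M$ with key $z_j$, component $j+1$ moves to the sink. The others move to the root of gate $j+1$.
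- At gate $j<M$ with any other key, components $1,\dots,j$ move to the sink. The others move to the root of gate $j+1$.
- At gate $M$, component 1 with key $z_M$ draws its outcome from $p$. In every other case the outcome is drawn from $p_0$.

All other rewards are zero.

### B.2 Episode-History Analysis

Fix a sequence of keys. By induction on $j$, the components that reach gate $j$ form a set $\{c\}\cup\{j+1,\dots,M\}$ with $c\le j$. Moreover, $c=1$ exactly when the first $j-1$ keys are correct. Indeed, a correct key at gate $j$ removes $j+1$, while a wrong key removes $c$ and puts $j+1$ in its place.

It follows that the last gate visited is uniform on $[M]$, whatever the keys. If it is gate $M$, we say that the learner *pulls* its key sequence $z'\in\mathcal Z$. The outcome then has law $p$ if $z'=z$, and law $p_0$ otherwise. In particular, all models $\theta_{z,p_0}$ have the same trajectory laws. Let $\theta_0$ be one of them.

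**Lemma B.1.** *Consider a learner that uses $N$ episodes, and put $m=\lfloor8N/|\mathcal Z|\rfloor$. Let $p$ be random with $\mathrm{TV}(\mathbb E\,p^{\otimes m},p_0^{\otimes m})\le1/8$. Let $\mathbb P_0$ be the law of the learner's output in $\theta_0$. Let $\mathbb P_z$ be its law in $\theta_{z,p}$, averaged over $p$. Then*

$$\frac1{|\mathcal Z|}\sum_z\mathrm{TV}(\mathbb P_0,\mathbb P_z)\le\frac14.$$

### B.3 Proof of Theorem 5.3

**Part (i).** Put $\eta=5M\varepsilon$. Index the terminal states by $(i,\pm)$ with $i\in[n]$, and give them reward zero. Let $p_0$ be uniform on them. For $c\in\{\pm1\}^n$, let

$$p_c(i,\pm)=\frac{1\pm\eta c_i}{2n}.$$

To draw $c$, identify $[n]$ with the field $\mathbb F_n$ and choose a uniformly random polynomial $f$ of degree less than $2k$. Set $c_i=(-1)^{\ell(f(i))}$, where $\ell:\mathbb F_n\to\mathbb F_2$ is a fixed nonzero $\mathbb F_2$-linear map. These signs are uniform and $2k$-wise independent, and $c$ takes at most $n^{2k}$ values. The class consists of $\theta_0$ and all $\theta_{z,p_c}$. Its size is at most $1+|\mathcal Z|n^{2k}\le(SA)^MS^{2k}$.

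Suppose that $N\le kN_0$. Then $\lambda:=m\eta^2\le k/8$. Let $c'$ be an independent copy of $c$, and put $X=\langle c,c'\rangle/n$. Since $\sum_y p_c(y)p_{c'}(y)/p_0(y)=1+\eta^2X$, we have

$$1+\chi^2\big(\mathbb E\,p_c^{\otimes m}\,\big\|\,p_0^{\otimes m}\big)=\mathbb E(1+\eta^2X)^m\le\mathbb E\,e^{\lambda X}.$$

The first $2k$ moments of $X$ equal those of an average of $n$ independent signs, and all moments of that average are nonnegative. Also $|X|\le1$ and $k^2\le n$. Therefore

$$\mathbb E\,e^{\lambda X}\le e^{\lambda^2/(2n)}+\sum_{j>2k}\frac{\lambda^j}{j!}\le e^{1/128}+\sum_{j\ge3}\Big(\frac e{16}\Big)^j<1+\frac1{16}.$$

As $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the hypothesis of Lemma B.1 holds.

On the other hand, $d(\theta_{z,p_c},\theta_0)=\eta/(2M)>2\varepsilon$. For a successful learner, the event $d(\hat\theta,\theta_0)\le\varepsilon$ thus has probability at least $2/3$ under $\mathbb P_0$ and at most $1/3$ under every $\mathbb P_z$. This contradicts Lemma B.1.

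**Part (ii).** Put $\eta=4M\varepsilon$. Let both $p_0$ and $p$ move to the sink, with Bernoulli rewards of means $1/2$ and $1/2+\eta$ respectively. The class is $\{\theta_{z,p}:z\in\mathcal Z\}$. If $N\le N_0$, then $m\eta^2\le1/128$. Pinsker's inequality gives $\mathrm{TV}(p^{\otimes m},p_0^{\otimes m})\le\sqrt{2m\eta^2}\le1/8$.

Let $\pi[z]$ be the probability that a policy $\pi$ pulls $z$, given that it reaches gate $M$. This does not depend on the model, and $\sum_z\pi[z]=1$. The suboptimality of $\pi$ in $\theta_{z,p}$ is $4\varepsilon(1-\pi[z])$, so $\pi$ is $\varepsilon$-optimal for at most one $z$. By Lemma B.1, the success probability averaged over $z$ is at most $1/|\mathcal Z|+1/4\le1/2$. ∎

## Appendix C: Proof of Lemmas

**Proof of Lemma 3.1.** Put $\mu_m=w_m\prod_i\gamma_i(m)$. For $i\in[M]$, let $f_i=\partial_i/\gamma_i$, with $0/0=0$, and let $f_0=1$. Then $|f_i|\le1$, and the left side equals $\sum_m\mu_m\prod_{i=0}^M|f_i(m)|$. If some $f_i$ has norm zero in $L^2(\mu)$, this sum is zero and we are done.

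Otherwise, consider the Gram matrix of the $M+1$ unit vectors $f_i/\|f_i\|$. It has rank at most $M$, so it is singular and cannot be strictly diagonally dominant. Hence some pair $0\le i<j\le M$ satisfies $|\langle f_i,f_j\rangle|\ge\|f_i\|\|f_j\|/M$. By Cauchy–Schwarz,

$$\sum_m\mu_m\prod_l|f_l(m)|\le\sum_m\mu_m|f_i(m)f_j(m)|\le\|f_i\|\|f_j\|\le M|\langle f_i,f_j\rangle|.$$

The last expression is the term on the right side with $I=\{i,j\}\setminus\{0\}$. ∎

**Proof of Lemma 4.1.** If $j=i$, there is only the trivial path, and we take $k_\psi=n_\psi=1$. Assume that $j>i$.

*Features.* For a state $s'$, let $V_{\psi,s'}\subseteq\mathbb R^M$ be the span of $v^\psi(x)$ over the paths $x$ that end in $s'$. Let $V_\psi$ be the orthogonal direct sum of these spaces, so $1\le\dim V_\psi\le MS$. Let $\phi_\psi(x)\in V_\psi$ be the vector $v^\psi(x)/q_\psi(x)$, placed in the block of the last state of $x$. Set $\phi_\psi(x)=0$ if $q_\psi(x)=0$.

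*An extremal problem.* Over families of block-diagonal linear maps $Q_\psi:V_\psi\to V_\psi$, maximize $\mathbb E_{\psi\sim\nu}\log|\det Q_\psi|$ subject to

$$\mathbb E_{\psi\sim\nu}\sum_x\pi(x)q_\psi(x)\sqrt{1+\|Q_\psi\phi_\psi(x)\|^2}\le2\qquad\text{for all deterministic }\pi. \tag{8}$$

There are finitely many constraints, and they are smooth and convex. By (1), their left sides equal $1$ at $Q=0$, so a neighborhood of zero is feasible. Every path has weight one under some deterministic policy, and the vectors $\phi_\psi(x)$ span $V_\psi$. The feasible set is therefore compact, and the maximum is attained at invertible maps.

Put $z_\psi(x)=Q_\psi\phi_\psi(x)$ and $\omega_\psi(x)=(1+\|z_\psi(x)\|^2)^{-1/2}$. Consider the perturbations $(I+B_\psi)Q_\psi$ with $B_\psi$ block-diagonal. The constraints are convex and have a strictly feasible point, so the Karush–Kuhn–Tucker conditions hold at $B=0$. They give a number $\lambda>0$ and a mixture $\rho$ of deterministic policies for which (8) is tight, such that

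$$\lambda\sum_y\rho(y)q_\psi(y)\,\omega_\psi(y)\,z_\psi(y)z_\psi(y)^\top=I_{V_\psi}\qquad\text{for every }\psi. \tag{9}$$

Here we cancelled $\nu(\psi)$ from both sides. We also used that $z_\psi(y)$ lies in one block, so that $z_\psi(y)z_\psi(y)^\top$ is block-diagonal.

Take traces in (9) and average over $\psi$. We have $t^2/\sqrt{1+t^2}\ge\sqrt{1+t^2}-1$, and (8) is tight for $\rho$. Hence $MS\ge\lambda(2-1)=\lambda$.

*The three properties.* Define

$$k_\psi(x,y)=\lambda\,q_\psi(x)\,\omega_\psi(y)\,\langle z_\psi(x),z_\psi(y)\rangle,\qquad n_\psi(x)=q_\psi(x)\|z_\psi(x)\|.$$

Different blocks are orthogonal, which gives the first claim in (a). By (9),

$$\sum_y\rho(y)k_\psi(x,y)\,q_\psi(y)z_\psi(y)=q_\psi(x)z_\psi(x).$$

Applying $Q_\psi^{-1}$ gives the second claim in (a).

For (b), the inequality $\omega_\psi(y)\|z_\psi(y)\|\le1$ gives $|k_\psi(x,y)|\le\lambda n_\psi(x)$. The inequality $\omega_\psi^2\le\omega_\psi$ and (9) give $\sum_y\rho(y)q_\psi(y)k_\psi(x,y)^2\le\lambda n_\psi(x)^2$.

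Finally, (c) follows from (8) for deterministic policies, and by convexity for all policies. ∎

**Proof of Lemma A.1.** Let $\sigma$ have $j\le M$ segments. In each factor of $g$, replace the kernel $k_\psi(x,\cdot)$ or $|k_\psi(x,\cdot)|$ by zero whenever $n_\psi(x)>Kn(x)$. This does not change $g$ on typical paths. By Lemma 4.1(b) and $v_m^\psi\le Mq_\psi$, each modified kernel $\kappa$ satisfies, for every $m$,

$$|\kappa(x,y)|\le KMS\,n(x),\qquad\sum_y\rho(y)v_m^\psi(y)\kappa(x,y)^2\le K^2M^2S\,n(x)^2, \tag{10}$$

where $\rho$ is the corresponding design policy.

*Claim.* Let $0\le l\le j$, and let $u$ be a node at step $t_{j-l}$. Let $\pi$ be a policy started at $u$, and let $\xi$ be a function with values in $[-1,1]$ on the paths from $u$ to step $t_j$. Write $g^{(l)}$ for the product of the last $l$ factors of $g$, and $\rho^{(l)}$ for the policy that runs the last $l$ segments of $\sigma$. Then there is a function $f$ with

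$$\sum_x\pi(x)\xi(x)\,g^{(l)}(x)=\sum_y\rho^{(l)}(y)f(y)\,y,$$

such that $|f|\le D^l$ and, for every $m$,

$$\|f\|_m^2:=\sum_y\rho^{(l)}(y)v_m^\psi(y)f(y)^2\le D^l.$$

We use induction on $l$. For $l=0$, take $f=\xi$. For $l\ge1$, split off the first of the $l$ segments. For each path $x^1$ on that segment, apply the induction hypothesis to the continuations of $\pi$ and $\xi$ after $x^1$. Call the resulting function $f_{x^1}$.

If the segment is plain, set

$$f(y^1y^+)=\sum_{x^1}\pi(x^1)\,\kappa(x^1,y^1)\,f_{x^1}(y^+).$$

Only paths $x^1$ with the same last state as $y^1$ contribute. By (10), the function multiplying $\pi(x^1)$ is bounded by $KMS\,n(x^1)D^{l-1}$. Its norm $\|\cdot\|_m$ is at most $KM\sqrt S\,n(x^1)D^{(l-1)/2}$.

If the segment is probing, write $x^1=x'ao$, where $a$ is the last action and $o$ is the last outcome. The policy $\rho^{(l)}$ plays $a$ with probability $1/A$, so we set

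$$f(y'ao\,y^+)=\sum_{x'}\pi(x')\cdot A\,\pi(a\mid x')\,\kappa(x',y')\,f_{x'ao}(y^+).$$

The function multiplying $\pi(x')$ is bounded by $KMSA\,n(x')D^{l-1}$. To bound its squared norm, sum first over $y^+$, and then over $o$, whose probabilities add up to one. This gives at most

$$\sum_{y'}\rho(y')v_m^\psi(y')\kappa(x',y')^2\ \sum_a\frac{A^2\pi(a\mid x')^2}{A}\ D^{l-1}\ \le\ K^2M^2SA\,n(x')^2D^{l-1}.$$

In both cases, the triangle inequality and Lemma 4.1(c) give

$$|f|\le2KMSA\,D^{l-1}\le D^l,\qquad\|f\|_m\le2KM\sqrt{SA}\,D^{(l-1)/2}=D^{l/2}.$$

This proves the claim.

Now take $l=j$. Let $\xi(x)$ be the sign of $(F_\theta-F_\psi)(g(x))$ on typical paths, and zero on the others. Let $p$ and $q$ be the trajectory laws of $\rho_\sigma$ in $\theta$ and in $\psi$. Viewing $f$ as a function of the trajectory up to step $t_j$, the left side of the lemma equals

$$\sum f\,(p-q)=\sum f\,(\sqrt p-\sqrt q)^2+2\sum f\sqrt q\,(\sqrt p-\sqrt q).$$

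We have $|f|\le D^M$ and $\sum qf^2=\sum_mw_m^\psi\|f\|_m^2\le D^M$. Cauchy–Schwarz completes the proof. ∎

**Proof of Lemma B.1.** By Section B.2, a run can be generated from three independent sources: the learner's randomness, a uniform last gate for each episode, and one list of outcomes for each key sequence. Each list is read in order as its key sequence is pulled. The laws $\mathbb P_0$ and $\mathbb P_z$ differ only through the list for $z$.

Use the same values for all other sources. Couple the first $m$ entries of the list for $z$ so that they agree with probability at least $7/8$. Let $N_z$ be the number of pulls of $z$ in the run under $\theta_0$. If these entries agree and $N_z\le m$, the two runs are identical. Hence

$$\mathrm{TV}(\mathbb P_0,\mathbb P_z)\le\frac18+\frac{\mathbb E\,N_z}{m+1}.$$

Average over $z$, and use $\sum_zN_z\le N$ and $m+1>8N/|\mathcal Z|$. ∎
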